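# A short proof of the oracle property for gene–environment interaction analysis under the Cox model

Claude

*Autonomous unpublished manuscript*

**Abstract**

Gene–environment (G-E) interactions affect the course of many diseases, and their joint analysis calls for survival models with more coefficients than subjects. Fang et al. (2023) fit such a Cox model with a sparse group folded concave penalty. With $n$ subjects and $s$ true effects, their main theorem gives a local minimizer that has error $O_p(\sqrt{s/n})$, removes all null effects, and has asymptotically normal linear contrasts if $s=o(n^{1/3})$. We give a short, self-contained proof. It uses their conditions on the risk set sums, score tails, information, cross-covariances, signal size and tuning. All constants, including the radius of the neighborhood of the true coefficient, are taken to be independent of $n$. The main observation is that a bound on the risk set sum over this neighborhood already controls the higher moments and derivatives in the true model. Their moment condition and equicontinuity assumption are not needed, and normality follows for $s=o(n^{1/2})$.

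**Keywords** Gene–environment interaction analysis · Cox model · Sparse group penalization · Oracle property

## 1 Introduction

The effect of a gene on a disease often depends on the environment of the patient (Hunter 2005). A joint G-E analysis puts all genes, environmental variables and their products in one regression, and seeks a sparse fit in which an interaction appears only with its main genetic effect. For censored survival times, Fang et al. (2023) obtain such a fit by adding a sparse group penalty to the partial likelihood of Cox (1972). Their Theorem 1 gives its rate of convergence, sparsity and limiting distribution.

The theory behind this result goes back to the martingale analysis of Andersen and Gill (1982), which Hjort and Pollard (1993) simplified through convexity. Fan and Li (2002) treated concave penalties in fixed dimension. Bradic et al. (2011) allowed exponentially many covariates, and Fang et al. adopt their framework. Other high-dimensional results concern different estimates under different assumptions. Huang et al. (2013) and Xia et al. (2023) study the lasso and a debiased lasso with bounded covariates. Nishiyama (2026) obtains an oracle property for a two-stage estimate when the number of true effects is fixed.

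The closest argument that we know is that of Bradic et al. (2011). It rests on a second-order optimality criterion involving the local concavity of the penalty, a large deviation theorem for the score, and a comparison of empirical and population information over a whole neighborhood. These are then applied to a penalized oracle estimate. The proof of Fang et al. is in an online supplement that we have not been able to consult, so our comparisons of method are with Bradic et al.

In this article, we prove the theorem of Fang et al. from four short lemmas and three textbook martingale facts. We work under their conditions, with constants and neighborhood radius independent of $n$. The simplifications are as follows.

1. The risk set sum is a moment generating function. Its values at two points bound the moments in a given direction, uniformly in the dimension. This one inequality gives a Lipschitz Hessian, the variance bounds and the Lyapunov condition. Information matrices then need comparison only at the true coefficient.
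2. The penalty is locally constant in the true coordinates, so the unpenalized oracle estimate suffices. A tangent plane inequality shows that it is a local minimizer.
3. One exponential moment and Markov's inequality replace the large deviation theorem.
4. Normality needs a rate for the information matrix in only one direction. A variance calculation given the covariates supplies it, and extends the range from $s=o(n^{1/3})$ to $s=o(n^{1/2})$.

Several ingredients are borrowed. Localization by convexity follows Hjort and Pollard (1993). They, and Huang et al. (2013), also control the Hessian through the logarithm of the risk set sum, using the range of the linear predictors where we use moments. Checking that an oracle estimate solves the penalized problem is the strategy of Kim et al. (2008), Bradic et al. (2011) and Fan et al. (2014). The decomposition of the score in Lemma 3 is due to Bradic et al. Bounding moments by a generating function is classical for exponential families, where the condition $s^2/n\to0$ appears in Portnoy (1988).

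## 2 Methods

Subject $i$ has genetic variables $X_{i1},\dots,X_{ip}$, environmental variables $E_{i1},\dots,E_{iq}$, an event time $T_i$ and a censoring time $C_i$. The $n$ subjects are i.i.d., and $T_i$ and $C_i$ are independent given the covariates. We observe the covariates, $Y_i=\min(T_i,C_i)$ and $\delta_i=I(T_i\le C_i)$.

Collect the main effects and the products $X_{ij}E_{ik}$ in a vector $A_i$ of length $d=p(q+1)+q$. The hazard is $\lambda_0(t)\exp(\phi^\top A_i)$, where
$$\phi=(b_1^\top,\dots,b_p^\top,\eta^\top)^\top,\qquad b_j=(\theta_j,\mu_{j1},\dots,\mu_{jq})^\top .$$
Here $\theta_j$ is the main effect of gene $j$, the $\mu_{jk}$ are its interactions, and $\eta$ holds the environmental effects. With $\mathcal L_n$ the log partial likelihood in (2) below, the objective function is
$$Q_n(\phi)=-\mathcal L_n(\phi)+\sum_{j=1}^p\Big\{\rho(\|b_j\|;\sqrt{q+1}\,\lambda_1,\kappa)+\sum_{k=1}^q\rho(\mu_{jk};\lambda_2,\kappa)\Big\}.\tag{1}$$
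Throughout, $\|\cdot\|$ is the Euclidean norm of a vector or the spectral norm of a matrix.

### 2.1 Counting process notation

Let $N_i(t)=I(Y_i\le t,\delta_i=1)$ and $\mathcal Y_i(t)=I(Y_i\ge t)$. Integrals over time are taken on the follow-up interval $[0,\tau]$ unless limits are shown. Put
$$S_n^{(l)}(t,\phi)=\frac1n\sum_{i=1}^n\mathcal Y_i(t)A_i^{\otimes l}e^{\phi^\top A_i}\quad(l=0,1,2),\qquad H_n=\frac{S_n^{(1)}}{S_n^{(0)}},\qquad V_n=\frac{S_n^{(2)}}{S_n^{(0)}}-H_n^{\otimes2},$$
with $0/0=0$. Then
$$\mathcal L_n(\phi)=\frac1n\sum_{i=1}^n\int\big[\phi^\top A_i-\log\{nS_n^{(0)}(t,\phi)\}\big]\,dN_i(t).\tag{2}$$

Let $\phi^*$ be the true coefficient, $w_i=\exp(\phi^{*\top}A_i)$, and $\Lambda_0$ the cumulative baseline hazard. Set $\Lambda_i(t)=\int_0^t\mathcal Y_iw_i\,d\Lambda_0$ and $M_i=N_i-\Lambda_i$. A bar denotes a sum over subjects, as in $\bar N=\sum_iN_i$.

The filtration contains the $\sigma$-field $\mathcal A$ of all covariates at time zero. No two $N_i$ jump together, and the $M_i$ are orthogonal martingales with $\langle M_i\rangle=\Lambda_i$. In particular,
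$$E\{\Lambda_i(\tau)\mid\mathcal A\}=E\{N_i(\tau)\mid\mathcal A\}\le1.\tag{3}$$

### 2.2 Theoretical properties

Let $\Phi=\{j:\theta_j^*\ne0\}$. The true coefficient obeys the hierarchy, so $b_j^*=0$ for $j\notin\Phi$. Let $\Psi$ index $\eta$ and the nonzero entries of the $b_j^*$, and let $s=|\Psi|$. We take $q$ and $\kappa$ fixed, $\log p=O(n^{\zeta_0})$ with $\zeta_0>0$, and $s=O(n^\zeta)$ with $0<\zeta<1$.

Subscripts 1 and 2 select the coordinates in $\Psi$ and $\Psi^c$. We write $\beta=\phi_1$, and an argument $\beta$ stands for $(\beta,0)$. The closed ball of radius $r$ about $\beta^*$ in $\mathbb R^s$ is $\mathcal B(r)$.

The conditions are numbered as in Fang et al. (2023), with their Condition 4 omitted. Constants do not depend on $n$.

**Condition 1** There are a constant $r>0$ and deterministic functions $s^{(0)}(t,\beta)$, $s_1^{(1)}(t)$, $s_{11}^{(2)}(t)$ and $h(t)$ with the following properties.

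(a) $s^{(0)}$ is bounded and bounded away from zero on $[0,\tau]\times\mathcal B(2r)$.

(b) $S_n^{(0)}-s^{(0)}\to_p0$ uniformly on that set. Also, $\|S_{n1}^{(1)}(t,\beta^*)-s_1^{(1)}(t)\|\to_p0$ and $\|S_{n11}^{(2)}(t,\beta^*)-s_{11}^{(2)}(t)\|\to_p0$ uniformly in $t$.

(c) $c_n=\sup_{t<\tau}\|H_n(t,\beta^*)-h(t)\|_\infty=O_p(1)$.

**Condition 2** The variables $\epsilon_{ij}=\int\{A_{ij}-h_j(t)\}\,dM_i(t)$ have finite variances $\sigma_j^2$. For a constant $C$, all $j\le d$ and all integers $m\ge2$, they satisfy $E|\epsilon_{ij}|^m\le m!\,C^{m-2}\sigma_j^2/2$.

**Condition 3** The matrix
$$\Sigma=\int\Big\{s_{11}^{(2)}(t)-\frac{s_1^{(1)}(t)^{\otimes2}}{s^{(0)}(t,\beta^*)}\Big\}\,d\Lambda_0(t)$$
is positive definite, with smallest eigenvalue bounded away from zero.

**Condition 5** For a constant $\alpha_1>0$ and a sequence $r_n\gg\sqrt{s/n}$,
$$\sup_{t\le\tau}\ \sup_{\beta\in\mathcal B(r_n)}\ \sup_{\|x\|=1}\|V_{n21}(t,\beta)x\|_\infty=O_p(n^{\alpha_1}).$$

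**Condition 6** $b_{\min}=\min_{j\in\Phi}\|b_j^*\|\gg\lambda_1$ and $\mu_{\min}=\min\{|\mu_{jk}^*|:\mu_{jk}^*\neq0\}\gg\lambda_2$.

**Condition 7** The function $\rho(\cdot;\lambda,\kappa)$ is even, vanishes at zero with right derivative $\lambda$, and is constant on $[\kappa\lambda,\infty)$.

These conditions follow from those of Fang et al. Condition 1 is a part of theirs, with $h=s^{(1)}/s^{(0)}$. We read their neighborhood and bounds as fixed in $n$; Remark 1 in the Appendix treats shrinking neighborhoods. We do not need equicontinuity, convergence of $S_n^{(1)}$ and $S_n^{(2)}$ away from $\beta^*$, or concavity of $\rho$. Nor do we assume that the limits in Condition 1 are expectations. Their Condition 2 is printed with an equality, which implies our inequality.

Their Condition 5 has radius $\|\beta^*\|_\infty$. For nonempty $\Phi$ this is at least $b_{\min}/\sqrt{q+1}\gg\lambda_1\gg\sqrt{s/n}$ under the tuning below, as we require. The case of empty $\Phi$ is also covered. Their Condition 1 is printed for the full $d$-dimensional arrays, and in that form it bounds every diagonal entry of $V_n$ on $\mathcal B(r)$. The Cauchy–Schwarz inequality and Lemma 1 then give our Condition 5 with $r_n=r$.

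**Theorem 1** *Assume Conditions 1–3 and 5–7, and put $u_n=n^{\zeta/2+\alpha_1}$. Suppose that $\max_j\sigma_j^2=O(u_n)$, $\min(\lambda_1,\lambda_2)\gg u_n/\sqrt n$ and $\zeta_0<\zeta/2+\alpha_1$. Then there is an estimate $\hat\phi$ that is a strict local minimizer of $Q_n$ with probability tending to one, and*
$$\text{(a)}\quad\|\hat\phi_1-\phi_1^*\|=O_p(\sqrt{s/n}),\qquad\qquad\text{(b)}\quad\hat\phi_2=0.$$
*If also $s=o(n^{1/2})$, then for every deterministic sequence of unit vectors $\nu_n\in\mathbb R^s$,*
$$\text{(c)}\quad\sqrt n\,\nu_n^\top\Sigma^{1/2}(\hat\phi_1-\phi_1^*)\to_d\mathcal N(0,1).$$

The rate and tuning requirements are those of Fang et al., and (c) includes their range $s=o(n^{1/3})$. With probability tending to one, $\hat\phi$ is the maximum partial likelihood estimate in the true model, and it retains every gene in $\Phi$ and every nonzero interaction. The proof is in the Appendix.

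## 3 Discussion

Most of the work in the true model is done by Condition 1(a), which is an exponential moment bound on the covariates. The one step that needs a further idea is (c). Condition 1 gives no rate for the convergence of the information matrix. An $o_p(1)$ error in that matrix, multiplied by an estimation error of norm $\sqrt{s/n}$, need not be negligible on the scale $n^{-1/2}$. Lemma 4 obtains a rate by centering the matrix at a function of the covariates alone. This is harmless in the martingale central limit theorem, because the covariates are known at time zero.

Like the original result, Theorem 1 concerns one local minimizer and does not say that a given algorithm finds it. Lemmas 1 and 4 use the fact that the covariates are constant in time, so time-dependent covariates would need further argument.

## Appendix: Proof of Theorem 1

### A.1 Preliminaries

Let $Z_i=A_{i,\Psi}$. We write $S^{(l)}$, $H$ and $V$ for the blocks of $S_n^{(l)}$, $H_n$ and $V_n$ indexed by $\Psi$. An omitted coefficient argument is $\beta^*$. The letter $K$ denotes a constant that may change between occurrences, and $n$ is large.

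The score $U=\nabla\mathcal L_n$ satisfies
$$U(\phi)=\frac1n\sum_i\int\{A_i-H_n(t,\phi)\}\,dN_i,\qquad\nabla U(\phi)=-\frac1n\int V_n(t,\phi)\,d\bar N.\tag{4}$$
Hence $-\mathcal L_n$ is convex. In $U(\phi^*)$ we may replace $dN_i$ by $dM_i$, since $\sum_i(A_i-H_n)\mathcal Y_iw_i=0$. Define
$$J(\beta)=\frac1n\int V(t,\beta)\,d\bar N,\qquad\mathcal I=\int VS^{(0)}d\Lambda_0=\int\Big\{S^{(2)}-\frac{(S^{(1)})^{\otimes2}}{S^{(0)}}\Big\}d\Lambda_0 .$$

We use three standard facts (Andersen et al. 1993, Chapter II). The integrands in them are predictable and locally bounded.

**(M1)** (Lenglart 1977) Let $X_1,\dots,X_k$ be locally square integrable martingales starting at zero, and let $B=\sum_j\langle X_j\rangle(\tau)$. Then $P\{\sum_jX_j(\tau)^2\ge x\}\le y/x+P(B\ge y)$ for $x,y>0$. So $B=O_p(a_n)$ implies $\sum_jX_j(\tau)^2=O_p(a_n)$, whatever the value of $k$.

**(M2)** The variable $\exp\{\int f\,d\bar M-\int(e^f-1-f)\,d\bar\Lambda\}$ has mean at most one. It is the terminal value of a nonnegative local martingale starting at one.

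**(M3)** (Rebolledo 1980) If $\sum_i\int g_{ni}^2\,d\Lambda_i\to_p1$ and $\sum_i\int g_{ni}^4\,d\Lambda_i\to_p0$, then $\sum_i\int g_{ni}\,dM_i\to_d\mathcal N(0,1)$.

### A.2 Lemmas

**Lemma 1** *We have $\Lambda_0(\tau)\le K$. There are also a constant $c>0$ and events $\Omega_n$ with $P(\Omega_n)\to1$ on which, for all $t\le\tau$, $\beta\in\mathcal B(r)$, unit vectors $u$ and $m=0,\dots,4$,*
$$S^{(0)}(t,\beta)\ge c,\qquad\frac1n\sum_ie^{\beta^\top Z_i}|u^\top Z_i|^m\le K,\tag{5}$$
$$\|V(t,\beta)\|\le K,\qquad\|J(\beta)-J(\beta^*)\|\le K\|\beta-\beta^*\|.\tag{6}$$

*Proof.* Let $\Omega_n$ be the event that $c\le S^{(0)}\le K$ on $[0,\tau]\times\mathcal B(2r)$. By Condition 1, suitable constants give $P(\Omega_n)\to1$. Everyone is at risk at time zero, so on $\Omega_n$,
$$\frac1n\sum_ie^{\beta^\top Z_i}e^{r|u^\top Z_i|}\le S^{(0)}(0,\beta+ru)+S^{(0)}(0,\beta-ru)\le2K.\tag{7}$$
This gives (5), since $|x|^m\le m!\,r^{-m}e^{r|x|}$.

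Consider the distribution that gives $Z_i$ probability proportional to $\mathcal Y_i(t)e^{\beta^\top Z_i}$. Its mean, covariance and third central moment are the first three derivatives of $\log S^{(0)}(t,\cdot)$. By (5) and Hölder's inequality, these are bounded in all unit directions. Thus $V(t,\cdot)$ is bounded and Lipschitz on $\mathcal B(r)$, and (6) follows because $\bar N(\tau)\le n$.

Finally, (3) gives $1\ge E\int S^{(0)}d\Lambda_0\ge c\,P(\Omega_n)\Lambda_0(\tau)$. ∎

We twice use the following elementary bound. If $x,x'\ge c/2$ and the vectors $y,y'$ have bounded norms, then
$$\|y^{\otimes2}/x-y'^{\otimes2}/x'\|\le K(|x-x'|+\|y-y'\|).\tag{8}$$

**Lemma 2** *$\|\mathcal I-\Sigma\|=o_p(1)$ and $\|\Sigma\|\le K$. Both $\|U_1(\phi^*)\|$ and $\|J(\beta^*)-\mathcal I\|$ are $O_p(\sqrt{s/n})$.*

*Proof.* On $\Omega_n$, Lemma 1 bounds $\|S^{(1)}\|$ and $\|\mathcal I\|$. The first two claims then follow from Condition 1(b), (8) and $\Lambda_0(\tau)\le K$. Next,
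$$U_1(\phi^*)=\frac1n\sum_i\int(Z_i-H)\,dM_i,\qquad J(\beta^*)-\mathcal I=\frac1n\int V\,d\bar M .$$
The predictable variations of their entries sum to $n^{-1}\operatorname{tr}\mathcal I$ and $n^{-1}\int\operatorname{tr}(V^2)S^{(0)}d\Lambda_0$, respectively. Both sums are at most $Ks/n$ on $\Omega_n$. Apply (M1), noting that the Frobenius norm dominates the spectral norm. ∎

**Lemma 3** *$\|U(\phi^*)\|_\infty=O_p(u_n/\sqrt n)$.*

*Proof.* With $f_j(t)=n^{-1/2}\{h_j(t)-H_{nj}(t,\beta^*)\}$,
$$\sqrt n\,U_j(\phi^*)=n^{-1/2}\sum_i\epsilon_{ij}+\int f_j\,d\bar M .$$
The $\epsilon_{ij}$ have mean zero and are independent over $i$. For $n\ge4C^2$, Condition 2 gives
$$Ee^{\pm\epsilon_{ij}/\sqrt n}\le1+\frac{\sigma_j^2}{2n}\sum_{m\ge0}(C/\sqrt n)^m\le e^{\sigma_j^2/n}.$$
By this and (M2), each of the $4d$ variables
$$\exp\Big\{\pm n^{-1/2}\sum_i\epsilon_{ij}-\sigma_j^2\Big\},\qquad\exp\Big\{\pm\int f_j\,d\bar M-\int(e^{\pm f_j}-1\mp f_j)\,d\bar\Lambda\Big\}$$
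has mean at most one. With probability at least $1-1/n$, none of them exceeds $4dn$. Also, $c_n\le\sqrt n$ with probability tending to one, and $e^x-1-x\le x^2$ for $|x|\le1$. On these two events, taking logarithms gives
$$\sqrt n\,\|U(\phi^*)\|_\infty\le2\log(4dn)+\max_j\sigma_j^2+c_n^2\,\bar\Lambda(\tau)/n .$$
The first two terms are $O(u_n)$ by assumption. The last is $O_p(1)$ by Condition 1(c) and (3). ∎

The last lemma is needed only for (c). Let $\tilde S^{(l)}(t)=E\{S^{(l)}(t)\mid\mathcal A\}$, which is $S^{(l)}(t)$ with $\mathcal Y_i(t)$ replaced by $\pi_i(t)=P(Y_i\ge t\mid\mathcal A)$. Define $\tilde\Sigma$ as $\mathcal I$ with each $S^{(l)}$ replaced by $\tilde S^{(l)}$.

**Lemma 4** *For any sequence of $\mathcal A$-measurable vectors $a$ with $\|a\|=O_p(1)$, we have $\|(\mathcal I-\tilde\Sigma)a\|=O_p(\sqrt{s/n})$. Moreover, $\|\tilde\Sigma-\Sigma\|=o_p(1)$.*

*Proof.* By rescaling, assume $\|a\|\le1$. Stack $1$, $Z_i$ and $(a^\top Z_i)Z_i$ into a vector $x_i$, and let
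$$D(t)=\frac1n\sum_i\{\mathcal Y_i(t)-\pi_i(t)\}w_ix_i .$$
Its three blocks are $S^{(0)}-\tilde S^{(0)}$, $S^{(1)}-\tilde S^{(1)}$ and $(S^{(2)}-\tilde S^{(2)})a$. Given $\mathcal A$, the $\mathcal Y_i(t)$ are independent with variances at most $\pi_i(t)$. By (3), $\int\pi_iw_i\,d\Lambda_0\le1$. Therefore
$$E\Big\{\int\|D\|^2d\Lambda_0\ \Big|\ \mathcal A\Big\}\le\frac1{n^2}\sum_iw_i\|x_i\|^2\int\pi_iw_i\,d\Lambda_0\le\frac1{n^2}\sum_iw_i\|x_i\|^2 .$$
On $\Omega_n$ the right side is at most $Ks/n$, by (5) and the Cauchy–Schwarz inequality in each coordinate. The conditional Markov inequality gives $\int\|D\|^2d\Lambda_0=O_p(s/n)$.

On $\Omega_n$, (5) bounds $\|S^{(1)}\|$ and $\|\tilde S^{(1)}\|$ uniformly in $t$. Also, $\inf_t\tilde S^{(0)}(t)\ge c\,P(\Omega_n\mid\mathcal A)\to_pc$. So (8) applies with probability tending to one, and
$$\|(\mathcal I-\tilde\Sigma)a\|\le K\int\|D\|\,d\Lambda_0\le K\Big\{\Lambda_0(\tau)\int\|D\|^2d\Lambda_0\Big\}^{1/2}=O_p(\sqrt{s/n}).$$

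For the second claim, take $a$ to be an $\mathcal A$-measurable unit eigenvector of $\tilde\Sigma-\Sigma$ with largest absolute eigenvalue. Then $\|\tilde\Sigma-\Sigma\|\le\|(\tilde\Sigma-\mathcal I)a\|+\|\mathcal I-\Sigma\|=o_p(1)$. ∎

### A.3 Proof of the theorem

**Parts (a) and (b).** By Lemmas 1 and 2, $\|J(\beta)-\Sigma\|\le K\|\beta-\beta^*\|+o_p(1)$ uniformly on $\mathcal B(r)$. Condition 3 then gives constants $\gamma>0$ and $r_0\in(0,r]$ such that, with probability tending to one, all eigenvalues of $J$ are at least $\gamma$ on $\mathcal B(r_0)$.

Let $\hat\beta$ maximize $\mathcal L_n(\beta,0)$ over $\mathcal B(r_0)$. Put $\hat\phi=(\hat\beta,0)$, so that (b) holds, and let $\Delta=\hat\beta-\beta^*$. Taylor's formula gives
$$0\le\mathcal L_n(\hat\phi)-\mathcal L_n(\phi^*)\le\|U_1(\phi^*)\|\,\|\Delta\|-\gamma\|\Delta\|^2/2 .$$
Hence $\|\Delta\|\le2\|U_1(\phi^*)\|/\gamma=O_p(\sqrt{s/n})$, which is (a). Since $s/n\to0$, with probability tending to one $\hat\beta$ is interior and $U_1(\hat\phi)=0$.

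**Local minimality.** Let $\lambda_*=\min(\lambda_1,\lambda_2)$. By (a), the segment from $\beta^*$ to $\hat\beta$ lies in $\mathcal B(r_n)$ with probability tending to one. Integrating the derivative in (4) along it, and using Condition 5 and Lemma 3, we get
$$\|U_2(\hat\phi)\|_\infty\le\|U_2(\phi^*)\|_\infty+O_p(n^{\alpha_1})\|\Delta\|=O_p(u_n/\sqrt n)=o_p(\lambda_*).$$
Also $\|\Delta\|=o_p(\lambda_*)$. By Condition 6, with probability tending to one, $\|\hat b_j\|>\kappa\sqrt{q+1}\,\lambda_1$ for all $j\in\Phi$, and $|\hat\mu_{jk}|>\kappa\lambda_2$ whenever $\mu_{jk}^*\ne0$. The corresponding terms of (1) are then constant near $\hat\phi$.

Every other penalty term has argument zero at $\hat\phi$, and $\rho(y;\lambda,\kappa)\ge\lambda|y|/2$ for small $|y|$. Perturb $\hat\phi$ by a small vector $x$, with block $x^{(j)}$ for gene $j$. A gene outside $\Phi$ adds at least $\sqrt{q+1}\,\lambda_1\|x^{(j)}\|/2\ge\lambda_*\|x^{(j)}\|_1/2$ to the penalty. A zero interaction of a gene in $\Phi$ adds at least $\lambda_*/2$ times the absolute value of its perturbation. By the hierarchy, these two cases exhaust $\Psi^c$.

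The convex function $-\mathcal L_n$ lies above its tangent plane at $\hat\phi$, and $U_1(\hat\phi)=0$. Thus, for all sufficiently small $x$,
$$Q_n(\hat\phi+x)-Q_n(\hat\phi)\ge\{\lambda_*/2-\|U_2(\hat\phi)\|_\infty\}\,\|x_2\|_1 .$$
With probability tending to one, the factor in braces is positive, so the difference is positive whenever $x_2\ne0$. If $x_2=0$ and $x_1\neq0$, it is positive because $J(\hat\beta)$ is positive definite. So $\hat\phi$ is a strict local minimizer.

**Part (c).** From $U_1(\hat\phi)=0$, (6) and Lemma 2,
$$U_1(\phi^*)=\int_0^1J(\beta^*+v\Delta)\Delta\,dv=\mathcal I\Delta+R,\qquad\|R\|=O_p(s/n).\tag{9}$$
Take the $\mathcal A$-measurable vector $a=\tilde\Sigma^{-1}\Sigma^{1/2}\nu_n$, with $a=0$ if $\tilde\Sigma$ is singular. Condition 3 and Lemmas 2 and 4 give $\|a-\Sigma^{-1/2}\nu_n\|=o_p(1)$. Hence $\|a\|=O_p(1)$ and $a^\top\mathcal Ia\to_p1$. By Lemma 4, (a) and (9), with probability tending to one,
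$$\sqrt n\,\nu_n^\top\Sigma^{1/2}\Delta=\sqrt n\,a^\top\tilde\Sigma\Delta=\sqrt n\,a^\top\mathcal I\Delta+O_p(s/\sqrt n)=\sqrt n\,a^\top U_1(\phi^*)+O_p(s/\sqrt n).$$
The remainder is $o_p(1)$ when $s=o(n^{1/2})$. The leading term equals $\sum_i\int g_{ni}\,dM_i$ with the predictable integrands $g_{ni}=n^{-1/2}a^\top(Z_i-H)$. We have
$$\sum_i\int g_{ni}^2\,d\Lambda_i=a^\top\mathcal Ia\to_p1,\qquad\sum_i\int g_{ni}^4\,d\Lambda_i\le K\|a\|^4/n\quad\text{on }\Omega_n,$$
where the second bound follows from (5) and $\Lambda_0(\tau)\le K$. Now (M3) gives (c). ∎

**Remark 1** Suppose that the radius $r\le1$ shrinks with $n$. Suppose also that $S^{(2)}$, like $S^{(0)}$, converges uniformly on $[0,\tau]\times\mathcal B(2r)$ to a limit of bounded norm. Inserting weights $(v^\top Z_i)^2$ in (7), for a unit vector $v$, gives
$$\frac1n\sum_ie^{\beta^\top Z_i}(v^\top Z_i)^2|u^\top Z_i|^m\le Kr^{-m},\qquad m=0,1,2 .$$
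So $V$ remains bounded. The Lipschitz constant in (6), the rate in Lemma 4 and the remainder in (9) gain a factor $1/r$, and the last fourth moment bound gains $1/r^2$. With $r_0$ a small multiple of $r$, the same proof gives a strict local minimizer satisfying (a) and (b) if $r\gg\sqrt{s/n}$, and gives (c) if $r\gg s/\sqrt n$.
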